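\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.3cm,right=2.3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jl}{\mathcal{J}_\lambda^\delta}
\newcommand{\Ld}{\Lambda^\delta}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the proximal-gradient error bound\\ in nonlinear compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse solutions of nonlinear inverse problems are often computed by the proximal gradient method. For mildly nonlinear operators whose Jacobian is a restricted isometry, Lazzaro, Morigi and Ratti bounded the distance from a cluster point of the iterates to any admissible vector in terms of the objective value at that vector. We derive their bound from a single observation: each iterate minimizes a strongly convex surrogate that is a sum of non-negative terms. The proof takes a few lines and gives the same constant under weaker hypotheses. An example shows that the convergence asserted in the original statement can only be understood along subsequences. If the Jacobian is Lipschitz and the optimal value is small, the entire sequence converges linearly to the global minimizer.
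\end{abstract}

\section{Introduction}

Compressed sensing (CS) uses prior knowledge of the structure of a signal to recover it from few measurements. In applications such as Electrical Impedance Tomography (EIT), the data depend nonlinearly on the unknown $\sigma^\dag\in\R^n$:
\begin{equation}\label{eq:model}
\Ld=\Phi(\sigma^\dag)+\eta\in\R^m,\qquad \|\eta\|\le\delta .
\end{equation}
Lazzaro, Morigi and Ratti \cite{LMR} approach this problem by applying the Proximal Gradient Method (PGM) to a regularized least-squares functional $\Jl$, constrained to a support predicted by a learned \emph{Oracle}. Their main theorem \cite[Theorem 2]{LMR} says that the iterates have a cluster point $\overline\sigma$ such that, for every admissible $\sigma$,
\[
\|\sigma-\overline\sigma\|^2\le\frac{4}{\alpha+\lambda\rho-2\gamma}\,\Jl(\sigma).
\]
Here $\alpha$ is the lower constant in the Restricted Isometry Property (RIP) of the Jacobian, $\gamma$ measures the nonlinearity of $\Phi$, and $\lambda\rho$ is the weight of the quadratic penalty.

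We give a simpler proof of this result in Theorem \ref{thm:main}. A PGM step of size $\mu$ minimizes a strongly convex surrogate $Q$, which we write in a form that is visibly non-negative. The squared distance from the new iterate to any $\sigma$ is therefore at most $\mu Q(\sigma)$, and the hypotheses bound $Q(\sigma)$ term by term.

One point in the original statement needs a correction. It says that the sequence converges to the cluster point, whereas its proof only bounds the upper limit of the distances to $\sigma$. Convergence of the entire sequence is in fact false under the stated hypotheses (Proposition \ref{prop:cycle}). We thus prove that cluster points exist and that \emph{all} of them satisfy the bound. Theorem \ref{thm:conv} then recovers convergence of the entire sequence under an additional condition. Neither of these two complements is needed for Theorem \ref{thm:main}.

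Section \ref{sec:related} reviews earlier arguments and the origin of our tools, and Section \ref{sec:model} fixes the setting. The error bound is proved in Section \ref{sec:pgm}. Section \ref{sec:conv} treats the entire sequence, and Section \ref{sec:concl} sums up.

\section{Related works}\label{sec:related}

The combination of a RIP for the Jacobian with a bound on the linearization error goes back to Blumensath \cite{Blu}, who analyzed Iterative Hard Thresholding. His result was applied to quasi-linear measurements in \cite{EFS}. More recently, Chen and Maleki \cite{CM} have studied hard thresholding under an approximate invertibility condition on the gradient, and Brito, Lara and Yuan \cite{BLY} have obtained distance bounds for PGM with a convex smooth term and a nonconvex penalty. These works concern other algorithms or other hypotheses.

The closest work, and the only earlier proof of the bound known to us, is \cite[Appendix A]{LMR}. It first removes the proximal map through its optimality condition, and then expands the error of the gradient step. Three terms are estimated separately, by splitting the gradient, bounding the transposed Jacobian, and applying two polarization identities. When they are collected, two remainders depending on the current iterate are left, and each is removed by its own step-size restriction. We reach the same recursion without estimating the gradient, and no remainders arise. The linearization error is separated from the residual just as in \cite{Blu,LMR}.

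Our tools are classical. The surrogate is that of Daubechies, Defrise and De Mol \cite[Section 2]{DDD}, written for the linearized problem. Surrogates for nonlinear operators appear in \cite{RT}, and one is implicit in the proof in \cite{Blu}. The growth inequality \eqref{eq:growth} below is the usual three-point property of proximal steps, see \cite{CT}. Lower bounds on the model minimized at each step are exploited, in stochastic optimization, by Asi and Duchi \cite{AD}. Our contribution is to notice that the growth and the sign of the surrogate already yield the bound of \cite{LMR}.

\section{The regularized constrained model}\label{sec:model}

Let $g\colon\R^n\to[0,\infty]$ be convex and lower semicontinuous, with nonempty bounded domain $D$. This covers the penalties of \cite{LMR}, whose domains lie in a box $K_{0,1}=[c_0,c_1]^n$. The typical one is $g=R+\chi_K$, where $R$ is an $\ell^1$ or Total Variation penalty and $\chi_K$ equals $0$ on a closed convex set $K\subset K_{0,1}$ and $\infty$ elsewhere.

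Let $\Phi$ be differentiable on a neighborhood of $\overline D$, with Jacobian $J_\Phi$. For any datum $\Ld\in\R^m$ and any $\lambda,\rho>0$, we consider
\begin{equation}\label{eq:J}
\min_{\sigma\in D}\big\{\Jl(\sigma):=f(\sigma)+\lambda g(\sigma)\big\},\qquad
f(\sigma)=\frac12\|\Phi(\sigma)-\Ld\|^2+\frac{\lambda\rho}{2}\|\sigma\|^2 .
\end{equation}
Norms are Euclidean, so that $\nabla f(x)=J_\Phi(x)^T(\Phi(x)-\Ld)+\lambda\rho x$.

The error bound needs one fact about convexity. If $\mu>0$, the function $Q-\frac1\mu\|\cdot\|^2$ is convex on $D$, and $p$ minimizes $Q$ on $D$, then
\begin{equation}\label{eq:growth}
\frac1\mu\|\sigma-p\|^2\le Q(\sigma)-Q(p)\qquad\forall\sigma\in D .
\end{equation}
Indeed, for $0<t<1$ we have $0\le Q(p+t(\sigma-p))-Q(p)\le t\,(Q(\sigma)-Q(p))-\frac{t(1-t)}{\mu}\|\sigma-p\|^2$; divide by $t$ and let $t\to0$.

\section{Proximal-Gradient Method: the error bound}\label{sec:pgm}

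Write $\prox_\varphi(v)=\argmin_\sigma\{\frac12\|\sigma-v\|^2+\varphi(\sigma)\}$. The PGM iterates for \eqref{eq:J}, with step size $\mu>0$, are
\begin{equation}\label{eq:pgm}
\sigma^{(k+1)}=T(\sigma^{(k)}),\qquad T(x)=\prox_{\mu\lambda g}\big(x-\mu\nabla f(x)\big).
\end{equation}
Since $T$ takes values in $D$, we may suppose that $\sigma^{(0)}\in D$, discarding the first iterate if necessary.

\begin{theorem}\label{thm:main}
Suppose that, for some $0<\alpha\le\beta$ and $\gamma>0$, the following hold for all $x,\sigma\in D$.
\begin{enumerate}
\item Restricted Isometry Property:
\begin{equation}\label{eq:rip}
\alpha\|\sigma-x\|^2\le\|J_\Phi(x)(\sigma-x)\|^2\le\beta\|\sigma-x\|^2 .
\end{equation}
\item Mild nonlinearity:
\begin{equation}\label{eq:nonlin}
\|\Phi(\sigma)-\Phi(x)-J_\Phi(x)(\sigma-x)\|^2\le\gamma\|\sigma-x\|^2 .
\end{equation}
\end{enumerate}
Let the parameters satisfy
\begin{equation}\label{eq:par}
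\mu(\beta+\lambda\rho)\le1,\qquad \kappa:=\alpha+\lambda\rho-2\gamma>0 .
\end{equation}
Then
\begin{equation}\label{eq:step}
\|\sigma-T(x)\|^2\le(1-\mu\kappa)\|\sigma-x\|^2+4\mu\,\Jl(\sigma)\qquad\forall x,\sigma\in D .
\end{equation}
Moreover, the sequence \eqref{eq:pgm} has a cluster point, and every cluster point $\overline\sigma$ satisfies
\begin{equation}\label{eq:bound}
\|\sigma-\overline\sigma\|^2\le\limsup_{k\to\infty}\|\sigma-\sigma^{(k)}\|^2\le\frac{4}{\alpha+\lambda\rho-2\gamma}\,\Jl(\sigma)\qquad\forall\sigma\in D .
\end{equation}
\end{theorem}

\begin{proof}
Fix $x\in D$ and put $J=J_\Phi(x)$. For $\sigma\in D$, write $h=\sigma-x$ and define
\begin{equation}\label{eq:Q}
Q(\sigma)=\|\Phi(x)+Jh-\Ld\|^2+\lambda\rho\|\sigma\|^2+2\lambda g(\sigma)
+\Big[\big(\tfrac1\mu-\lambda\rho\big)\|h\|^2-\|Jh\|^2\Big].
\end{equation}
Expanding the first two squares gives $Q(\sigma)=2f(x)+2\langle\nabla f(x),h\rangle+\frac1\mu\|h\|^2+2\lambda g(\sigma)$. Hence $T(x)$ minimizes $Q$ by the definition of the proximal map, and \eqref{eq:growth} applies.

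By \eqref{eq:rip} and \eqref{eq:par}, the bracket in \eqref{eq:Q} lies between $0$ and $(\frac1\mu-\lambda\rho-\alpha)\|h\|^2$. In particular, $Q\ge0$ on $D$. By \eqref{eq:nonlin} and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, the first term of \eqref{eq:Q} is at most $2\|\Phi(\sigma)-\Ld\|^2+2\gamma\|h\|^2$. Therefore
\[
\frac1\mu\|\sigma-T(x)\|^2\;\le\;Q(\sigma)-Q(T(x))\;\le\;Q(\sigma)\;\le\;4\Jl(\sigma)+\Big(\frac1\mu-\kappa\Big)\|h\|^2,
\]
which is \eqref{eq:step}.

Since $D$ is bounded, cluster points exist and $\ell=\limsup_k\|\sigma-\sigma^{(k)}\|^2$ is finite. As $\mu\kappa\le1$, \eqref{eq:step} gives $\ell\le(1-\mu\kappa)\ell+4\mu\Jl(\sigma)$, and \eqref{eq:bound} follows.
\end{proof}

The hypotheses of \cite[Theorem 2]{LMR} imply those of Theorem \ref{thm:main}, which are weaker in two respects.
\begin{enumerate}
\item The step size in \cite{LMR} must satisfy $\mu\beta\le\frac12$ and $\mu\lambda\rho\le\frac12$. Condition \eqref{eq:par} only asks for the sum of these inequalities.
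\item In \cite{LMR} the assumptions on $\Phi$ are made on the whole box, and the RIP is imposed in every direction of $\R^n$, which forces $m\ge n$. Here only differences of points of $D$ occur. If an Oracle leaves $s$ coordinates free, \eqref{eq:rip} involves just the corresponding $s$ columns of the Jacobian, and so is compatible with $s\le m<n$.
\end{enumerate}

\begin{rem}
The same proof gives a better constant. For $t>1$, use $\|a+b\|^2\le\frac{t}{t-1}\|a\|^2+t\|b\|^2$ on the first term of \eqref{eq:Q}. Then \eqref{eq:step} holds with $\alpha+\lambda\rho-t\gamma$ in place of $\kappa$ and $\frac{2t}{t-1}$ in place of $4$. Assuming only $\gamma<\alpha+\lambda\rho$ instead of $\kappa>0$, we may take $t=\sqrt{(\alpha+\lambda\rho)/\gamma}$ and obtain
\[
\|\sigma-\overline\sigma\|\le\frac{\sqrt{2\Jl(\sigma)}}{\sqrt{\alpha+\lambda\rho}-\sqrt\gamma}\qquad\forall\sigma\in D .
\]
\end{rem}

\section{Convergence of the entire sequence}\label{sec:conv}

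We first show that the cluster point need not be unique, even for a smooth operator with $2\gamma<\alpha$ and an arbitrarily small step size.

\begin{prop}\label{prop:cycle}
Let $\lambda,\rho>0$ and $0<\mu\le\min\{\frac12,\frac1{2\lambda\rho}\}$. Take $n=1$, $m=2$, $K_{0,1}=[1,2]$, $g=\chi_{[1,2]}$ and
\[
\Phi(\sigma)=\big(\cos(\sigma-\tfrac32),\ \sin(\sigma-\tfrac32)\big),\qquad
\Ld=(M,0),\qquad M=\frac{1/\mu+\lambda\rho}{\sin(1/2)} .
\]
The hypotheses of \cite[Theorem 2]{LMR} hold with $\alpha=\beta=1$ and $\gamma=\frac14$, but the iterates starting from $\sigma^{(0)}=1$ are $1,2,1,2,\dots$
\end{prop}

\begin{proof}
The penalty has the form $R+\chi_K$ used in \cite{LMR}, with $K=[1,2]$ and $R=\operatorname{dist}(\cdot,K)$. Since $\|\Phi'\|=1$, the RIP holds at every point and in every direction with $\alpha=\beta=1$. Since $\|\Phi''\|=1$, the Taylor remainder between $x,\sigma\in[1,2]$ has norm at most $\frac12|\sigma-x|^2\le\frac12|\sigma-x|$. This is \eqref{eq:nonlin} with $\gamma=\frac14$, so $\kappa>0$. The two step-size restrictions hold by assumption.

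Finally, $f'(\sigma)=M\sin(\sigma-\frac32)+\lambda\rho\sigma$, whence
\[
1-\mu f'(1)=2,\qquad 2-\mu f'(2)=1-3\mu\lambda\rho<1 .
\]
The proximal map is the projection onto $[1,2]$, so $T(1)=2$ and $T(2)=1$.
\end{proof}

The oscillation comes from the product of the residual and the curvature of $\Phi$, which \eqref{eq:par} does not control. A bound on this product restores convergence.

\begin{theorem}\label{thm:conv}
In addition to the hypotheses of Theorem \ref{thm:main}, suppose that $J_\Phi$ is $L$-Lipschitz on $D$ in the operator norm, and that $\mathcal J_*=\inf_D\Jl$ satisfies $8L^2\mathcal J_*<\kappa^2$. Then \eqref{eq:J} has a unique minimizer $\sigma_\lambda^\delta$, and for every $\sigma^{(0)}\in D$
\[
\|\sigma^{(k)}-\sigma_\lambda^\delta\|\le\theta^k\|\sigma^{(0)}-\sigma_\lambda^\delta\|,\qquad
\theta=\sqrt{1-\mu\kappa}+\mu L\sqrt{2\mathcal J_*}<1 .
\]
\end{theorem}

Appendix \ref{app} deduces this from \eqref{eq:step}. For a Lipschitz Jacobian, the smallness condition is automatic in the low-noise regime of \cite[Corollary 1]{LMR}, whose rate we recover directly.

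\begin{cor}
Let $\sigma^\dag\in D$ and let $\Ld$ satisfy \eqref{eq:model}. Assume \eqref{eq:rip} and \eqref{eq:nonlin} with $2\gamma<\alpha$. Choose $\lambda=C\delta$ for a fixed $C>0$, and $0<\mu\le1/(\beta+\lambda\rho)$. Then every cluster point satisfies $\|\overline\sigma-\sigma^\dag\|=O(\sqrt\delta)$ as $\delta\to0$. If $J_\Phi$ is Lipschitz on $D$, then for all sufficiently small $\delta>0$ the entire sequence converges to the unique minimizer of \eqref{eq:J}.
\end{cor}

\begin{proof}
We have $\kappa\ge\alpha-2\gamma>0$ and
\[
\mathcal J_*\le\Jl(\sigma^\dag)\le\frac{\delta^2}{2}+C\delta\Big(\frac\rho2\|\sigma^\dag\|^2+g(\sigma^\dag)\Big)=O(\delta).
\]
Apply \eqref{eq:bound} with $\sigma=\sigma^\dag$ for the first claim, and Theorem \ref{thm:conv} for the second.
\end{proof}

\section{Conclusions}\label{sec:concl}

The error bound of \cite{LMR} follows from the quadratic growth of a non-negative surrogate. The upper RIP bound makes the surrogate non-negative, while the lower RIP bound and the mild nonlinearity estimate it from above. These hypotheses control every cluster point, but they do not force the iterates to converge. A Lipschitz Jacobian and a small optimal value suffice for that.

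\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The functional $\Jl$ is lower semicontinuous on the compact set $\overline D$, so it has a minimizer $z\in D$. The residual $r=\Phi(z)-\Ld$ satisfies $\|r\|\le\sqrt{2\mathcal J_*}$. We recenter the problem at $z$ and replace the penalty by its Bregman distance from $z$, a quantity also used in \cite{BL}:
\[
\tilde f(h)=\frac12\|\Phi(z+h)-\Phi(z)\|^2+\frac{\lambda\rho}{2}\|h\|^2,\qquad
\tilde g(h)=g(z+h)-g(z)+\frac1\lambda\langle\nabla f(z),h\rangle .
\]
Let $h\in D-z$ and $0<t\le1$. The minimality of $z$ and the convexity of $g$ give
\[
0\le\frac{f(z+th)-f(z)}{t}+\lambda\big(g(z+h)-g(z)\big),
\]
and letting $t\to0$ shows that $\tilde g\ge0$.

Thus $\tilde f+\lambda\tilde g$ is a functional of the form \eqref{eq:J}, with operator $\Phi(z+\cdot)$, datum $\Phi(z)$ and domain $D-z$. It satisfies the hypotheses of Theorem \ref{thm:main} with the same constants, and it vanishes at $0$. Inequality \eqref{eq:step}, with comparison point $0$, becomes
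\begin{equation}\label{eq:contr}
\big\|\prox_{\mu\lambda\tilde g}\big(h-\mu\nabla\tilde f(h)\big)\big\|\le\sqrt{1-\mu\kappa}\,\|h\| .
\end{equation}

To return to the original problem, completing the square gives
\[
\prox_{\mu\lambda g}(v)=z+\prox_{\mu\lambda\tilde g}\big(v-z+\mu\nabla f(z)\big),
\]
while the formula for the gradient gives
\[
\nabla f(z+h)-\nabla f(z)=\nabla\tilde f(h)+e,\qquad e=\big(J_\Phi(z+h)-J_\Phi(z)\big)^Tr .
\]
Hence $T(z+h)-z=\prox_{\mu\lambda\tilde g}\big(h-\mu\nabla\tilde f(h)-\mu e\big)$, with $\|e\|\le L\sqrt{2\mathcal J_*}\,\|h\|$. The proximal map of a proper, convex, lower semicontinuous function is $1$-Lipschitz \cite[Proposition 12.28]{BC}, so \eqref{eq:contr} yields
\[
\|T(z+h)-z\|\le\sqrt{1-\mu\kappa}\,\|h\|+\mu\|e\|\le\theta\|h\| .
\]
We have $\theta<1$ because $\sqrt{1-\mu\kappa}\le1-\mu\kappa/2$ and $L\sqrt{2\mathcal J_*}<\kappa/2$. The iterates therefore converge to $z$ at the stated rate. Since $z$ was an arbitrary minimizer, the minimizer is unique.
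\end{proof}

\end{document}
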